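# How Many Environments Does It Take to Identify Invariance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamath et al. (2021) proved that over a finite input space, two generic environments from an analytic family determine all of its invariant predictors. They asked whether finitely many are enough over an infinite space. We show that they are not, and determine how far the guarantee extends. Over a countable space, the worst-case number of environments is $\lfloor D\rfloor+2$, where $D$ measures the tail of the input distribution; at positive integer $D$ it may be one less. The lower bound holds for every choice of training environments. With one environment too few, exact Invariant Risk Minimization (IRM) can be almost always wrong at test time. Simple models show the same effect. In a variant of Colored-MNIST, two environments suffice when one Poisson count is observed, and no finite number suffices when two are.

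## 1 INTRODUCTION

Suppose we classify product reviews, and in our data the angry ones contain more exclamation marks. A classifier will learn to count them, and will suffer on a site where exclamation marks signal enthusiasm. Invariant Risk Minimization (Arjovsky et al., 2019) guards against this by collecting data from several *environments* and keeping only representations whose optimal classifier is the same in all of them.

This helps only if invariance over the training environments implies invariance over the unseen ones. Kamath et al. (2021, Section 5) gave a guarantee of this kind for unrestricted representations. If the environments depend analytically on a parameter and the input space is finite, then almost every *pair* of environments identifies the invariant predictors, however large the space is. For infinite spaces, their argument needs a training set of positive measure. They left open whether a finite set can be enough, and under what conditions (their Appendix E).

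A single count feature already makes the input space infinite. Does the guarantee survive it? Is there anything between two environments and infinitely many?

**Our Contributions.** We answer these questions for countable input spaces.

In Section 3, we replace the color of a Colored-MNIST digit by a Poisson number of red and green specks. If the learner sees only the red count, IRM finds the right predictor from two generic environments. If it also sees the green count, IRM fails for every finite number of generic environments. The scalar relaxation of IRM fails even with the red count alone.

In Section 4, we prove our main lower bound. To each input distribution we attach a *tail dimension* $D$. Whenever $m<D+1$, we construct a polynomial family with those tails on which every set of $m$ environments misleads IRM.

In Section 5, we show that the bound is tight. For example, inputs with the tails of a standard Gaussian on $\mathbb Z$, $\mathbb Z^2$ and $\mathbb Z^3$ require, in the worst case, two, six and infinitely many environments.

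Finally, in Section 6, we show that these conclusions also describe the large-sample limit of IRM with approximate constraints.

## 2 INVARIANCE OVER ANALYTIC FAMILIES

**Setting 1.** The input space $\mathcal X$ is countably infinite and $\mathcal Y\subseteq[-1,1]$ is finite. Environments are distributions on $\mathcal X\times\mathcal Y$, indexed by a connected open set $\Theta\subseteq\mathbb R^d$. The family is *analytic*: $\theta\mapsto\mathbb E_\theta\, g(X,Y)$ is real-analytic for every bounded $g$. The loss is $\mathcal L_\theta(f)=\frac12\mathbb E_\theta(f(X)-Y)^2$.

All our examples have $\mathcal Y=\{-1,1\}$. The zero predictor then has loss $1/2$, and no predictor with values in $[-1,1]$ has loss above $2$.

### 2.1 Invariant Predictors

For $\Theta'\subseteq\Theta$, let $\mathcal I(\Theta')$ be the set of predictors $w\circ\varphi$ such that $w$ minimizes $\mathcal L_\theta(\bar w\circ\varphi)$ over all functions $\bar w$, for every $\theta\in\Theta'$. Given $\Theta_{\rm tr}=\{\theta_1,\dots,\theta_m\}$, an *IRM solution* minimizes $\sum_i\mathcal L_{\theta_i}$ over $\mathcal I(\Theta_{\rm tr})$. One exists whenever this set is nonempty (Appendix D).

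Restricting $w$ to scalar multiplication gives the larger set $\mathcal I_{\mathcal S}(\Theta')$ that underlies IRMv1. It consists of the $f$ with $\mathbb E_\theta[f(X)(f(X)-Y)]=0$ for all $\theta\in\Theta'$.

For $S\subseteq\mathcal X$, write
$$p_S(\theta)=\Pr\nolimits_\theta[X\in S],\qquad \nu_S(\theta)=\mathbb E_\theta[Y\,\mathbf 1\{X\in S\}].$$
The optimal $w$ is a conditional mean, so invariance is the same as calibration in each environment (Kamath et al., 2021; Wald et al., 2021).

**Observation 1.** *We have $f\in\mathcal I(\Theta')$ if and only if $\nu_S=z\,p_S$ on $\Theta'$ for every level set $S=f^{-1}(z)$. In that case $\mathcal L_\theta(f)=\frac12\mathbb E_\theta[Y^2-f(X)^2]$ for $\theta\in\Theta'$.*

### 2.2 Counting Environments

Let $\mu$ be a distribution on $\mathcal X$ with full support. List the inputs so that their masses are $\mu_1\ge\mu_2\ge\cdots$, and put $T_k=\sum_{j>k}\mu_j$. A family is *dominated* by $\mu$ if for each compact $Q\subset\Theta$ there is a constant $C$ with $\Pr_\theta[X=x]\le C\mu(x)$ for all $x\in\mathcal X$ and $\theta\in Q$.

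**Definition 2.** $N(\mu)$ is the least $m$ such that, for every analytic family dominated by $\mu$, almost every $(\theta_1,\dots,\theta_m)\in\Theta^m$ satisfies $\mathcal I(\Theta_{\rm tr})=\mathcal I(\Theta)$. It is $\infty$ if there is no such $m$. The *tail dimension* of $\mu$ is
$$D(\mu)=\liminf_{k\to\infty}\frac{k}{\log_2(1/T_k)}.$$

Informally, $D(\mu)$ is the number of further inputs we must list to halve the remaining mass.

### 2.3 Related Work

The closest result is the finite-space theorem of Kamath et al. (2021). Arjovsky et al. (2019), Rosenfeld et al. (2021), Wald et al. (2021) and Chen et al. (2021) count environments for *linear* representations. For nonlinear ones, Rosenfeld et al. exhibit a bad near-minimizer of the penalized objective. Our lower bounds concern all minimizers of the exact problem, and in Section 4 all environments have the same input distribution. Toyota and Fukumizu (2024) prove optimality of IRM assuming that training invariances generalize, and leave sufficient conditions for this to future work.

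Our upper bound follows a known line of dimension counts. Generic evaluations identify analytic families with finitely many parameters (Sontag, 2002; Amir et al., 2023). Covering arguments give related statements for fractal sets (Sauer et al., 1991; Friz and Robinson, 2001; Barański et al., 2020). We use such a covering, refined to handle the critical exponent.

A dimension count gives no lower bound here, because the misleading solutions must be subsets of a *prescribed* probability space. We build them using binary expansions and the greedy argument of Kakeya (1914) for subsums of a series. Lemma 10 can be viewed as a discrete substitute for the convexity theorem of Lyapunov (1940).

## 3 COLORED-MNIST WITH SPECKS

Let $\mathrm{Rad}(\delta)$ equal $-1$ with probability $\delta$ and $+1$ otherwise. Fix $\alpha\in(0,\frac12)$. The environment $\theta=(\lambda,\beta)\in(0,\infty)\times(0,1)$ is generated, with independent noise, by
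$$Y\gets\mathrm{Rad}(\tfrac12),\quad X_1\gets Y\cdot\mathrm{Rad}(\alpha),\quad K\gets\mathrm{Poisson}(\lambda),\quad C_1,\dots,C_K\gets Y\cdot\mathrm{Rad}(\beta).$$
Here $X_1$ is the digit and the $C_j$ are the colors of the specks. Let $R$ and $G$ count the red $(+1)$ and green $(-1)$ specks. Fixing $K=1$ would give the two-bit environments of Kamath et al.

The predictor we want is $f^*=(1-2\alpha)x_1$, whose loss is $L^*=2\alpha(1-\alpha)$ in every environment. Let $\bar\theta=(\lambda,1-\beta)$. In the equal mixture of $\theta$ and $\bar\theta$, the counts are independent of $(X_1,Y)$. Hence every $f$ satisfies
$$\mathcal L_\theta(f)+\mathcal L_{\bar\theta}(f)\ge 2L^*,\tag{1}$$
and $f^*$ minimizes the worst-case loss $\sup_\theta\mathcal L_\theta$.

**Theorem 3.**

1. *Let $X=(X_1,R)$. For almost every pair of training environments, $\mathcal I(\Theta_{\rm tr})=\mathcal I(\Theta)=\{0,f^*\}$, so IRM returns $f^*$.*
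2. *Let $X=(X_1,R,G)$. Take any $m$ training environments for which the $2m$ numbers $\beta_i,1-\beta_i$ are distinct. Then every IRM solution lies outside $\mathcal I(\Theta)$ and has worst-case loss above $L^*$. If the $\beta_i$ are fixed and $\min_i\lambda_i\to\infty$, its worst-case loss tends to $2$.*

The proof is in Appendix A. With both counts, there are $n+1$ possible colorings of $n$ specks. Choosing a subset of them tunes finitely many probabilities to exponential accuracy. The colorings of $n+1$ specks have enough mass to repair the error, and so on forever. In the limit we obtain a function of the colors whose error rate is *exactly* the same in all training environments.

The scalar relaxation needs no second count to go wrong.

**Proposition 4.** *Let $X=(X_1,R)$. Take any $m$ training environments for which the $2m$ rates $\lambda_i\beta_i,\lambda_i(1-\beta_i)$ are distinct. Then some $f\in\mathcal I_{\mathcal S}(\Theta_{\rm tr})\setminus\mathcal I_{\mathcal S}(\Theta)$ has loss below $L^*$ in every training environment.*

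Thus the question of Kamath et al. has a negative answer for both $\mathcal I$ and $\mathcal I_{\mathcal S}$. Moreover, on one and the same problem, IRM needs two environments and its relaxation needs infinitely many.

## 4 HOW MANY ENVIRONMENTS ARE NECESSARY?

The failure above comes from the supply of rare inputs. Our main result says how many environments a given supply can defeat (proof in Appendix B).

**Theorem 5.** *Let $m\ge1$, and suppose that $D(\mu)>m-1$ or that $\inf_k2^k\mu_k^{m-1}>0$. For every $\varepsilon\in(0,1)$ there is a family on $\Theta=(0,1)$, polynomial in $\theta$ and dominated by $\mu$, whose environments share one input distribution, such that:*

1. *$\mathcal I(\Theta)=\{0\}$.*
2. *For every $\Theta_{\rm tr}$ with $1\le|\Theta_{\rm tr}|\le m$, no IRM solution belongs to $\mathcal I(\Theta)$.*
3. *If in addition $\Theta_{\rm tr}\subset(0,1-\varepsilon]$, every IRM solution has worst-case loss at least $2-\varepsilon$.*

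Making a conditional mean agree across $m$ environments means solving $m-1$ equations. We arrange the rare inputs into $m-1$ sequences of binary digits. Each sequence controls one coefficient of a polynomial in $\theta$, which can then cancel the variation of a spurious feature at any $m$ points. Since the family is fixed before the training environments are chosen, designing them carefully does not help.

## 5 WHEN DO FINITELY MANY ENVIRONMENTS SUFFICE?

The converse holds for every analytic family, whatever the dimension of $\Theta$. The proofs for this section are in Appendix C.

**Theorem 6.** *If $\liminf_k2^kT_k^{m-1}=0$, then $N(\mu)\le m$.*

There are $2^k$ ways for a level set to treat the first $k$ inputs. The remaining inputs can move each of the $m-1$ equations by only $O(T_k)$, which explains the condition. Combining the two theorems gives the threshold.

**Corollary 7.** *Let $D=D(\mu)$. If $D=\infty$, then $N(\mu)=\infty$. If $D$ is finite and not a positive integer, then*
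$$N(\mu)=\lfloor D\rfloor+2.$$
*If $D$ is a positive integer, then $N(\mu)\in\{D+1,D+2\}$. Whenever $T_k=O(\mu_k)$, $N(\mu)$ is exactly the least $m$ with $\liminf_k2^kT_k^{m-1}=0$.*

Both values occur at every positive integer: $\mu_k\propto2^{-k/D}$ needs $D+2$ environments, while $\mu_k\propto2^{-k/D}/k$ needs $D+1$. Some familiar cases follow.

| $\mu$ | $D(\mu)$ | $N(\mu)$ |
|---|---|---|
| Poisson, or Gaussian on $\mathbb Z$ | $0$ | $2$ |
| Geometric with ratio $\rho$ | $1/\log_2(1/\rho)$ | $\lfloor D\rfloor+2$ |
| Gaussian on $\mathbb Z^2$ with scale $\sigma$ | $2\pi\sigma^2\ln2$ | $\lfloor D\rfloor+2$ if $D\notin\mathbb Z$ |
| Power law, or Gaussian on $\mathbb Z^3$ | $\infty$ | $\infty$ |

For the Gaussian rows, $\mu(x)\propto e^{-\|x\|^2/2\sigma^2}$ on $\mathbb Z^q$. Then $\ln(1/T_k)\sim r_k^2/2\sigma^2$, where $r_k$ is the radius of a ball of volume $k$ in $\mathbb R^q$.

**An irrelevant feature.** The intermediate values are not peculiar to the family of Theorem 5. Let $X_0$ be uniform on $\{1,\dots,n\}$, with $n\ge3$, and allow *all* label distributions with balanced classes:
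$$\mathbb E_\theta[Y\mid X_0=x]=\theta(x),\qquad \Theta=\Big\{\theta\in(-1,1)^n:\sum\nolimits_x\theta(x)=0\Big\}.$$
Two generic environments suffice for this finite problem. Now append a count $W$ that is independent of $(X_0,Y)$ and has the same law in every environment. If $W$ is Poisson, two still suffice, by Corollary 7. If $W$ is geometric, the number grows linearly in $n$.

**Proposition 8.** *Let $X=(X_0,W)$, where $\Pr[W=w]=(1-\rho)\rho^w$ for $w\ge0$ and $0<\rho\le\frac12$. Put $\delta=1/\log_2(1/\rho)$, so that $D=n\delta$. Then $\mathcal I(\Theta_{\rm tr})=\mathcal I(\Theta)$ holds for almost every $m$-tuple if $m-1>n\delta$. It fails on a set of positive measure if $1\le m-1<(n-2)\delta$.*

## 6 DOES THE THRESHOLD SURVIVE SAMPLING?

Exact constraints cannot be imposed on samples, so Kamath et al. suggest relaxing them. Let $\widehat{\mathcal L}_i$ be the empirical loss in environment $\theta_i$. Their $\varepsilon$-IRM, restricted to $f:\mathcal X\to[-1,1]$, minimizes $\sum_i\widehat{\mathcal L}_i(f)$ subject to
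$$\widehat{\mathcal L}_i(f)\le\widehat{\mathcal L}_i(\psi\circ f)+\varepsilon\quad\text{for all $i$ and all }\psi:[-1,1]\to[-1,1].$$
With $n$ samples per environment, let $\Delta_n$ be the largest total variation distance between an empirical distribution and its population.

**Proposition 9.** *Suppose $\mathcal I(\Theta_{\rm tr})\ne\emptyset$. Along any sequence with $4\Delta_n\le\varepsilon_n\to0$, every pointwise limit point of $\varepsilon_n$-IRM solutions is an IRM solution.*

On a countable space $\mathbb E\Delta_n\to0$, so $\varepsilon_n=(\mathbb E\Delta_n)^{1/2}$ meets the condition with probability tending to one. The successes and failures above therefore both appear in the large-sample limit.

## 7 DISCUSSION

The two-environment guarantee extends to all input distributions of tail dimension below one, and to none of tail dimension above one. Each further unit of dimension costs one more environment. In particular, giving IRM an additional feature can destroy its guarantee, even when that feature is pure noise.

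Some questions remain. When $D$ is a positive integer and $T_k/\mu_k$ is unbounded, our bounds can differ by one. The quantity $N(\mu)$ is a worst case over families, and a particular family may need fewer environments. Finally, our positive results come with no rate, and the sample size needed to benefit from them may be very large.

## References

- T. Amir, S. Gortler, I. Avni, R. Ravina and N. Dym (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.
- M. Arjovsky, L. Bottou, I. Gulrajani and D. Lopez-Paz (2019). Invariant risk minimization. arXiv:1907.02893.
- K. Barański, Y. Gutman and A. Śpiewak (2020). A probabilistic Takens theorem. *Nonlinearity*.
- Y. Chen, E. Rosenfeld, M. Sellke, T. Ma and A. Risteski (2021). Iterative feature matching: toward provable domain generalization with logarithmic environments. arXiv:2106.09913.
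- P. Friz and J. Robinson (2001). Parametrising the attractor of the two-dimensional Navier–Stokes equations with a finite number of nodal values. *Physica D* 148.
- S. Kakeya (1914). On the partial sums of an infinite series. *Tôhoku Sci. Rep.* 3.
- P. Kamath, A. Tangella, D. J. Sutherland and N. Srebro (2021). Does invariant risk minimization capture invariance? *AISTATS*.
- A. Lyapunov (1940). Sur les fonctions-vecteurs complètement additives. *Izv. Akad. Nauk SSSR Ser. Mat.* 4.
- P. Mattila (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.
- L. Nirenberg (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* 13.
- E. Rosenfeld, P. Ravikumar and A. Risteski (2021). The risks of invariant risk minimization. *ICLR*.
- T. Sauer, J. Yorke and M. Casdagli (1991). Embedology. *J. Stat. Phys.* 65.
- E. Sontag (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
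- S. Toyota and K. Fukumizu (2024). Out-of-distribution optimality of invariant risk minimization. *TMLR*.
- Y. Wald, A. Feder, D. Greenfeld and U. Shalit (2021). On calibration and out-of-domain generalization. *NeurIPS*.

## A More details on the speck environments (Section 3)

### A.1 The invariant predictors

Let $U$ and $V$ count the specks that agree and disagree with $Y$. They are independent Poisson variables with means $s=\lambda(1-\beta)$ and $t=\lambda\beta$, and they are independent of $(X_1,Y)$. For bounded $g$,
$$\mathbb E_\theta\, g=e^{-s-t}\sum_{u,v\ge0}\frac{s^ut^v}{u!\,v!}\,\mathbb E[g\mid U=u,V=v].$$
So the family is analytic, with either choice of input.

Let $X=(X_1,R,G)$ and $f\in\mathcal I(\Theta)$. Take $g=(Y-z)\mathbf 1\{f(X)=z\}$. The series vanishes for all $s,t>0$, so $f$ is calibrated conditionally on each value of $(U,V)$.

For $u\neq v$, the conditional laws given $(u,v)$ and $(v,u)$ live on the same four inputs, and their mixtures are the two-bit environments with label noise $\alpha$. The only invariant predictors of that family are $0$ and $f^*$ (Kamath et al., 2021, Appendix B). For $u=v$ there are two inputs, and merging or separating them gives the same two options. Therefore
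$$f=f^*\cdot\mathbf 1\{(R,G)\in A\}\quad\text{for a set $A$ symmetric in its two coordinates.}\tag{2}$$
By Observation 1, every $f\in\mathcal I(\Theta)$ has loss at least $L^*$ in every environment.

*Proof of Theorem 3(1).* A symmetric set whose membership depends only on the first coordinate is empty or everything. So (2) gives $\mathcal I(\Theta)=\{0,f^*\}$ when $X=(X_1,R)$. This family is dominated by $\mu(x_1,r)\propto(r!)^{-1/2}$, for which $2^kT_k\to0$. Apply Theorem 6 with $m=2$. ∎

### A.2 Manufacturing an invariant bit

**Lemma 10.** *Let $q_1,\dots,q_J\in(0,1)$ be distinct, let $\tau_1,\dots,\tau_J\in(0,1)$, and let $\lambda_0>0$. There is an $n_0$ with the following property. For any $\lambda_1,\dots,\lambda_J\ge\lambda_0$, there are sets $S_n\subseteq\{0,\dots,n\}$ such that*
$$\sum_{n\ge n_0}\pi_j(n)\big(b_{j,n}(S_n)-\tau_j\big)=0\quad\text{for every }j,$$
*where $\pi_j$ is the $\mathrm{Poisson}(\lambda_j)$ law and $b_{j,n}$ is the $\mathrm{Binomial}(n,q_j)$ law.*

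*Proof.* **One value of $n$.** We have
$$\frac{b_{j,n}(r+1)}{b_{j,n}(r)}=\frac{n-r}{r+1}\cdot\frac{q_j}{1-q_j}.$$
So we may fix $\delta>0$ such that the intervals $[q_j-2\delta,q_j+2\delta]$ are disjoint subsets of $(0,1)$ and, for large $n$, this ratio lies in $[\frac12,2]$ on the window $W_j=\{r:|r/n-q_j|\le2\delta\}$.

Put $\xi_n=2e^{-2\delta^2n}$. By Hoeffding's inequality, $b_{j,n}$ gives mass at most $\xi_n$ to $\{r:|r/n-q_j|\ge\delta\}$. For large $n$, the window $W_j$ therefore has mass at least $1-\xi_n$ and contains a point of mass at most $\xi_n$.

Sort the masses in $W_j$ as $w_1\ge w_2\ge\cdots$. Adjacent points differ by a factor of at most two, so $w_l\le2w_{l+1}$. Given a target $t_j\in[0,1]$, scan this list and take each mass that does not exceed the unmet part of the target.

If nothing is skipped, at most $\xi_n$ is left unmet. Otherwise, the unmet part is below $w_l$ after some step $l$. It is then below $w_{l+1}$ after the next step, and by induction it ends below $\xi_n$.

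Let $S$ be the union of the points taken from all windows. The other windows add at most $\xi_n$ to the $b_{j,n}$-mass, so
$$|b_{j,n}(S)-t_j|\le\xi_n\quad\text{for all }j.\tag{3}$$

**Carrying the error.** Choose $n_0$ so that for all $n\ge n_0$, (3) is available and $(n+1)\xi_n/\lambda_0\le\min_j\min(\tau_j,1-\tau_j)$. Let $E_j(n)$ be the sum in the lemma, stopped at $n$. We maintain $|E_j(n)|\le\pi_j(n)\xi_n$.

At $n_0$, apply (3) with $t_j=\tau_j$. At $n+1$, apply it with
$$t_j=\tau_j-E_j(n)/\pi_j(n+1).$$
This target lies in $[0,1]$ because $\pi_j(n)/\pi_j(n+1)=(n+1)/\lambda_j$. Then $E_j(n+1)=\pi_j(n+1)\big(b_{j,n+1}(S_{n+1})-t_j\big)$, which maintains the bound. Hence $E_j(n)\to0$. ∎

*Proof of Theorem 3(2).* Fix $\eta\in(0,\alpha)$. Apply Lemma 10 to the $2m$ triples
$$(q,\tau,\lambda)=(1-\beta_i,\,1-\eta,\,\lambda_i)\quad\text{and}\quad(\beta_i,\,\eta,\,\lambda_i),$$
which correspond to $Y=+1$ and $Y=-1$ in environment $i$. Recall that $K=R+G$. Define $Z=0$ if $K<n_0$. Otherwise let $Z=+1$ if $R\in S_K$, and $Z=-1$ if not.

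Given $Z=0$, the pair $(X_1,Y)$ has its original law. Given $Z\ne0$, the lemma says that in every training environment $Z$ is distributed as $Y\cdot\mathrm{Rad}(\eta)$, independently of $X_1$ given $Y$. So the representation $(X_1,Z)$ is invariant over $\Theta_{\rm tr}$. The loss of its predictor in environment $i$ is at most
$$\Pr\nolimits_{\theta_i}[K<n_0]\,L^*+\Pr\nolimits_{\theta_i}[K\ge n_0]\cdot2\eta(1-\eta)<L^*.\tag{4}$$
Every IRM solution $f$ thus has $\mathcal L_{\theta_i}(f)<L^*$ for some $i$. By (2), $f\notin\mathcal I(\Theta)$. By (1), $\mathcal L_{\bar\theta_i}(f)>L^*$.

Now let $\min_i\lambda_i\to\infty$. With $\lambda_0=1$, the index $n_0$ depends only on $\eta$ and the $\beta_i$. Since $\eta$ is arbitrary, (4) shows that the optimal training loss tends to zero. Reversing the colors gives $\Pr_{\bar\theta_i}[x,y]\le\frac{1-\alpha}{\alpha}\Pr_{\theta_i}[x,-y]$, and hence
$$\mathbb E_{\bar\theta_i}(f(X)+Y)^2\le\tfrac{1-\alpha}{\alpha}\,\mathbb E_{\theta_i}(f(X)-Y)^2\to0.$$
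So $\mathcal L_{\bar\theta_i}(f)\to2$. No loss exceeds $2$, since calibration forces $|f|\le1$. ∎

### A.3 The scalar relaxation

*Proof of Proposition 4.* Add an environment $\theta_{m+1}$, keeping all $2m+2$ rates distinct. Let $H_i(f)=\mathbb E_{\theta_i}[f(X)(f(X)-Y)]$. Starting from $f^*$, vary only the values $f(1,r)$ for $0\le r<2m+2$, and consider the map to $(\mathcal L_{\theta_i}(f),H_i(f))_{i\le m+1}$.

Put $a=1-2\alpha$ and $P_i^\pm(r)=\Pr_{\theta_i}[X_1=1,R=r,Y=\pm1]$. At $f^*$,
$$\nabla\mathcal L_{\theta_i}=(a-1)P_i^++(a+1)P_i^-,\qquad\nabla H_i=(2a-1)P_i^++(2a+1)P_i^-.$$
The $2\times2$ coefficient matrix has determinant $-2a\ne0$. After scaling rows and columns, the vectors $P_i^\pm$ form a Vandermonde matrix in the distinct rates. So the Jacobian is invertible, and the image of the map contains a neighborhood of $(L^*,0)_{i\le m+1}$.

Choose a point in this neighborhood with $\mathcal L_{\theta_i}<L^*$ and $H_i=0$ for $i\le m$, and with $H_{m+1}\ne0$. ∎

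## B More details on the lower bound (Section 4)

A heavy tail need not contain heavy individual inputs, so we first regroup it.

**Lemma 11.** *If $D(\mu)>s>0$, there are $c_0>0$ and disjoint sets $A_1,A_2,\ldots\subset\mathcal X$ with $\mu(A_\ell)\ge c_02^{-\ell/s}$.*

*Proof.* Let $\tau=2^{-1/s}$. By the definition of $D$, there are $\rho\in(\tau,1)$ and $c_1>0$ with $T_k\ge c_1\rho^k$ for all $k$. Choose an integer $L\ge2$ with $\rho^{L/(L-1)}\ge\tau$.

Call an input *reserved* if its index is a multiple of $L$. The $\ell$-th unreserved input has index $k_\ell\le\ell L/(L-1)$. Since the masses are nonincreasing, the reserved inputs after $k_\ell$ have total mass at least
$$T_{k_\ell+L}/L\ge c_2\tau^\ell,\qquad c_2=c_1\rho^L/L.$$
Set $t_\ell=c_2(1-\tau)\tau^\ell/2$, so that $c_2\tau^\ell=\sum_{l\ge\ell}2t_l$.

Fix $n$, and build $A_n,A_{n-1},\dots,A_1$ in that order. If $\mu_{k_\ell}\ge t_\ell$, let $A_\ell$ be the single input $k_\ell$. Otherwise, add unused reserved inputs after $k_\ell$ until their mass reaches $t_\ell$. Each has mass below $t_\ell$, so this uses less than $2t_\ell$. The step succeeds because the previous steps used at most $\sum_{l>\ell}2t_l$ of reserved mass, leaving at least $2t_\ell$.

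Let $n\to\infty$ along a subsequence on which every indicator $\mathbf 1\{x\in A_\ell\}$ converges. The limit sets are disjoint, and $\mu(A_\ell)\ge t_\ell$ by dominated convergence. ∎

*Proof of Theorem 5.* **The family.** For $m\ge2$, either hypothesis gives disjoint sets with $\mu(A_\ell)\ge c_02^{-\ell/(m-1)}$: use Lemma 11 in the first case and singletons in the second. Pick inputs $u_+,u_-,v_+,v_-$, one from each of the first four sets. Define the *blocks*
$$B_{ij}=A_{4+i+(j-1)(m-1)},\qquad 1\le i\le m-1,\quad j\ge1.$$
They satisfy $\mu(B_{ij})\ge c_02^{-j-4}$. For $m=1$, pick any four inputs and use no blocks.

Let $\omega>0$ be small, depending only on $\varepsilon$. Every environment has the input distribution
$$\bar\mu=\omega\mu+\tfrac{1-\omega}2(\delta_{v_+}+\delta_{v_-}),$$
which is at most a constant times $\mu$. To specify labels in $\{-1,1\}$, it suffices to give $\nu_x(\theta)$ for each input $x$, with $|\nu_x|\le\bar\mu(x)$. Put $\Sigma(\theta)=\frac c2\sum_{i=1}^{m-1}\theta^i$ and $\kappa=c\,2^{-m-2}$, and set
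$$\nu_{B_{ij}}=c\,2^{-j}\theta^i,\qquad \nu_{u_\pm}=\pm\kappa(2+\theta^m)-\Sigma(\theta),\qquad\nu_{v_\pm}=\pm\tfrac{1-\omega}2(1-2\theta^n).$$
Within a block, spread $\nu$ in proportion to $\bar\mu$. At all other inputs let $\nu=0$. Fix $c>0$ small enough that $|\nu_x|\le\bar\mu(x)$ everywhere. The integer $n>m$ is chosen below.

**Part 1.** The blocks contribute $2\Sigma$ in total, so $\nu_{\mathcal X}=0$ and $0\in\mathcal I(\Theta)$.

Conversely, let $S=f^{-1}(z)$ be a nonempty level set of some $f\in\mathcal I(\Theta)$. The polynomial $\nu_S$ equals the constant $z\bar\mu(S)$. Its $\theta^n$ coefficient vanishes, so $S$ contains both or neither of $v_\pm$. Its $\theta^m$ coefficient vanishes, so the same holds for $u_\pm$. Its constant term is then zero, and so $z=0$.

**Part 2.** Let $q(\theta)=\sum_{i=1}^{m-1}q_i\theta^i$ with $|q_i|\le c/2$. The binary expansions of the numbers $\frac12+q_i/c$ select a union of blocks $U_q$ with
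$$\nu_{U_q}=\Sigma+q.$$
List the training environments as $\theta_1,\dots,\theta_m$, with repetitions if needed. Let $h_k$ be the remainder of $\theta^k$ modulo $\prod_i(\theta-\theta_i)$. It has degree below $m$ and agrees with $\theta^k$ on $\Theta_{\rm tr}$. The coefficients of $h_m=\theta^m-\prod_i(\theta-\theta_i)$ are at most $2^m$ in absolute value, and $|h_m(0)|\le1$.

Take $q=-\kappa(h_m-h_m(0))$, so that $|q_i|\le c/4$, and let $S=U_q\cup\{u_+\}$. On $\Theta_{\rm tr}$,
$$\nu_S=-\nu_{\mathcal X\setminus S}=\kappa(2+h_m(0))>0.$$
Since $p_S$ is constant, the representation $\mathbf 1_S$ is invariant over $\Theta_{\rm tr}$. Its predictor is nonzero, so by Observation 1 it has smaller training loss than $0$. Hence $0$ is not an IRM solution.

**Part 3.** On $(0,1-\varepsilon]$, the divided differences of $\theta^n$ of order $l$ are at most $\binom nl(1-\varepsilon)^{n-l}$. By Newton's interpolation formula, the coefficients of $h_n$ therefore tend to zero as $n\to\infty$, uniformly over training sets in this interval. Fix $n>m$ so that they are at most $\min(c/4,\omega)$ in absolute value. Take
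$$q=-\kappa\big(h_m-h_m(0)\big)+(1-\omega)\big(h_n-h_n(0)\big),\qquad S=U_q\cup\{u_+,v_+\}.$$
On $\Theta_{\rm tr}$, $\nu_S$ equals the constant $\kappa(2+h_m(0))+\frac{1-\omega}2(1-2h_n(0))$. So $\mathbf 1_S$ is again invariant. Its predictor does at least as well as $2\cdot\mathbf 1_S-1$, whose loss is
$$1-2\nu_S\le1-(1-\omega)(1-2\omega)\le3\omega.$$

Any IRM solution $f$ thus has loss at most $3\omega$ in some training environment $\theta$. In that environment,
$$\Pr\nolimits_\theta[X=v_\pm,Y=\pm1]\ge\tfrac{1-\omega}2(1-\theta^n)\ge\tfrac{1-\omega}2\,\varepsilon.$$
It follows that $|f(v_\pm)\mp1|\le\zeta$, where $\zeta^2=12\omega/((1-\omega)\varepsilon)$.

In every environment, $\Pr_\theta[X=v_\pm,Y=\mp1]\ge\frac{1-\omega}2\theta^n$. Letting $\theta\to1$ gives $\sup_\theta\mathcal L_\theta(f)\ge\frac{1-\omega}2(2-\zeta)^2$. This is at least $2-\varepsilon$ for small $\omega$. ∎

## C More details on the upper bound (Section 5)

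We use two standard facts. First, a nonzero analytic function on $\Theta$ has a Lebesgue-null zero set. Second, on a closed cube $Q$, for $0\le j\le l$ and $l\ge1$, there is a constant $C$ such that all smooth $h$ satisfy the interpolation inequality (Nirenberg, 1959)
$$\|h\|_{C^j(Q)}\le C\,\|h\|_{C^0(Q)}^{1-j/l}\,\|h\|_{C^l(Q)}^{j/l}.\tag{5}$$

*Proof of Theorem 6.* The hypothesis forces $m\ge2$. Write $r_S=\nu_S/p_S$ where $p_S>0$.

**Reduction to countably many cases.** Discard the null set of $\theta$ at which some nonzero function $p_{\{x\}}$ vanishes. Suppose a remaining tuple admits $f\in\mathcal I(\Theta_{\rm tr})\setminus\mathcal I(\Theta)$.

For some level set $S=f^{-1}(z)$, the analytic function $\nu_S-zp_S$ is nonzero but vanishes at every $\theta_i$. Then $p_S\not\equiv0$, so $p_S(\theta_i)>0$ and $r_S(\theta_i)=z$. Moreover, $r_S$ is not constant near any $\theta_i$.

At $\theta_i$, choose a nonvanishing derivative of $r_S$ of least positive order, and write it as $\partial_{j_i}\partial^{\gamma_i}r_S$ for a multi-index $\gamma_i$. Then
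$$r_S(\theta_1)=\dots=r_S(\theta_m),\qquad\partial^{\gamma_i}r_S(\theta_i)=0\ \text{ whenever }\gamma_i\ne0.\tag{6}$$
There are also closed rational cubes $Q_i\subset\Theta$ containing $\theta_i$, and an integer $M$, such that
$$p_S\ge1/M\quad\text{and}\quad|\partial_{j_i}\partial^{\gamma_i}r_S|\ge1/M\quad\text{on }Q_i,\text{ for each }i.\tag{7}$$

There are countably many choices of $M$ and $(Q_i,j_i,\gamma_i)_i$. Fix one, relabeled so that $\gamma_1\ne0$ unless all $\gamma_i$ are zero. Call $S$ *admissible* if it satisfies (7). It suffices to show that the tuples in $\prod_iQ_i$ satisfying (6) for some admissible $S$ form a null set. The constants below do not depend on $S$ or $k$.

**Rare inputs have little effect.** For each $l$, the linear map $g\mapsto(\theta\mapsto\mathbb E_\theta\,g)$ sends the Banach space of bounded functions into $C^l(Q_i)$. Its graph is closed, so it is bounded. Together with $p_S\ge1/M$, this bounds $\|r_S\|_{C^l(Q_i)}$ uniformly over admissible $S$.

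Suppose that admissible sets $S,S'$ agree on the first $k$ inputs. Domination gives $|r_S-r_{S'}|\le CT_k$ on $Q_i$. Applying (5) with $l\ge m|\gamma_i|$ then gives
$$|\partial^{\gamma_i}(r_S-r_{S'})|\le C\delta_k\ \text{ on }Q_i,\qquad\text{where }\delta_k=T_k^{1-1/m}\ge T_k.$$

**Covering.** Group the admissible sets into at most $2^k$ classes according to their first $k$ inputs, and choose a representative $S'$ from each. If a tuple satisfies (6) for some member of the class of $S'$, then
$$\begin{aligned}|\partial^{\gamma_i}r_{S'}(\theta_i)|&\le C\delta_k&&\text{if }\gamma_i\ne0,\\ |r_{S'}(\theta_i)-r_{S'}(\theta_1)|&\le2CT_k&&\text{if }\gamma_i=0\text{ and }i\ge2.\end{aligned}$$
By (7), $\partial^{\gamma_i}r_{S'}$ is monotone along coordinate $j_i$, with slope at least $1/M$ in absolute value. So a condition of the first kind confines $\theta_i$ to a set of measure $O(\delta_k)$. For fixed $\theta_1$, a condition of the second kind confines $\theta_i$ to a set of measure $O(T_k)$.

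If all $\gamma_i=0$, there are $m-1$ conditions of the second kind. Otherwise $\theta_1$ is constrained too, and there are $m$ conditions, each contributing $O(\delta_k)$. Since $\delta_k^m=T_k^{m-1}$, Fubini's theorem gives measure $O(T_k^{m-1})$ in both cases.

Summing over the classes gives outer measure $O(2^kT_k^{m-1})$. This tends to zero along a subsequence. ∎

*Proof of Corollary 7.* Suppose $D<s<m-1$. Then $2^k\le T_k^{-s}$ for infinitely many $k$, so Theorem 6 gives $N(\mu)\le m$. Theorem 5 rules out $m=1$ and every $m<D+1$. These bounds give the first three claims.

For the last claim, suppose $T_k=O(\mu_k)$ and $\liminf_k2^kT_k^{m-1}>0$. Then $\inf_k2^k\mu_k^{m-1}>0$, so Theorem 5 rules out $m$. ∎

*Proof of Proposition 8.* We parameterize $\Theta$ by the coordinates $2,\dots,n$. The common input distribution has $T_{nk}=\rho^k$, so $D=n\delta$ and the first claim follows from Theorem 6.

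For the second, let $\Gamma=\{\Pr[W\in A]:A\subseteq\mathbb N\}$. This is the self-similar subset of $[0,1]$ with two pieces of ratio $\rho$. So $\Gamma^{n-2}$ has Hausdorff dimension $(n-2)\delta>m-1$.

The Marstrand–Mattila theorem states that a Borel set of Hausdorff dimension greater than $l$ projects onto a set of positive measure in almost every $l$-dimensional subspace (Mattila, 1995, Chapter 9). Thus $A\Gamma^{n-2}$ has positive measure for almost every $(m-1)\times(n-2)$ matrix $A$. By Fubini's theorem, the closed cone
$$\mathcal B=\{(b,A):b+Aq'=0\text{ for some }q'\in\Gamma^{n-2}\}$$
has positive measure. By scaling, it has positive measure in every neighborhood of zero.

Form the matrix with rows $\theta_i-\theta_1$, for $i\ge2$, in coordinates $2,\dots,n$. It lies in $\mathcal B$ for a set of tuples of positive measure. For each such tuple, some $q=(0,1,q')\in\Gamma^n$ makes $\langle q,\theta_i\rangle$ independent of $i$.

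Choose $S$ with $\Pr[X\in S\mid X_0=x]=q_x$. Then $p_S$ is constant, and $\nu_S=-\nu_{\mathcal X\setminus S}=\langle q,\theta\rangle/n$. This function is constant on $\Theta_{\rm tr}$. It is not constant on $\Theta$, because $q_1\ne q_2$. So the predictor built on $\mathbf 1_S$ lies in $\mathcal I(\Theta_{\rm tr})\setminus\mathcal I(\Theta)$. ∎

## D More details on finite samples (Section 6)

The space $[-1,1]^{\mathcal X}$ is compact under pointwise convergence, and each loss is continuous on it. Continuous functions are dense in $L^2$ of any Borel probability measure on $[-1,1]$. Hence $f\in[-1,1]^{\mathcal X}$ belongs to $\mathcal I(\Theta_{\rm tr})$ exactly when
$$\mathcal L_{\theta_i}(f)\le\mathcal L_{\theta_i}(\psi\circ f)\quad\text{for all $i$ and all continuous }\psi:[-1,1]\to[-1,1].\tag{8}$$
This condition is closed. Clipping an invariant predictor to $[-1,1]$ changes it only on inputs of zero training probability. So an IRM solution $f^\circ\in[-1,1]^{\mathcal X}$ exists whenever $\mathcal I(\Theta_{\rm tr})\ne\emptyset$.

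*Proof of Proposition 9.* Empirical and population losses differ by at most $2\Delta_n$, uniformly on $[-1,1]^{\mathcal X}$. Since $4\Delta_n\le\varepsilon_n$, the predictor $f^\circ$ is feasible for $\varepsilon_n$-IRM. Any solution $f_n$ therefore satisfies
$$\sum_i\mathcal L_{\theta_i}(f_n)\le\sum_i\mathcal L_{\theta_i}(f^\circ)+m\varepsilon_n,\qquad\mathcal L_{\theta_i}(f_n)\le\mathcal L_{\theta_i}(\psi\circ f_n)+2\varepsilon_n$$
for all $i$ and $\psi$. A pointwise limit point satisfies (8) and has training loss at most that of $f^\circ$. It is therefore an IRM solution. ∎
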